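# The Exact Step-Size Threshold of Doubly Greedy Primal-Dual Coordinate Descent, and the Price of Equal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Doubly Greedy Primal-Dual (DGPD) method of Lei et al. (2017), run with constant step sizes and largest-gain coordinate selection. The problem has $n$ samples of norm at most $R$, $1/\gamma$-smooth losses and a separable $\mu$-strongly convex regularizer. At most $s$ primal coordinates are suboptimal at each iteration. We prove that the dual step $\eta$ gives convergence on all such problems if and only if $\eta(sR^2-n\mu\gamma)<2n^2\mu$.

We then show that damping the primal update does not remove the need for two time scales. Let $\kappa=R^2/(\mu\gamma)$, let $\bar\alpha$ be the larger of the two relaxation factors, and suppose $s\gtrsim\log(2/\bar\alpha)$. The method can diverge unless the factors differ by a ratio of order at least $(s\kappa/n)/\log^6(2/\bar\alpha)$. In particular, on problems with $s$ features, $s+1$ samples and $\kappa\le n$, every common factor needs $\exp(\Omega(s^{1/6}))$ iterations per digit of accuracy in the worst case, while suitable unequal factors need $O(s^2)$.

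## 1. Introduction

Many linear prediction models are trained by solving

$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x)\Big\},\tag{1}$$

where $a_i$ is a sample, $\phi_i$ is its loss and $g$ is a regularizer. Examples include elastic-net regression and smoothed support vector machines.

Lei et al. (2017) proposed to solve the saddle point form of (1) by alternately updating one greedily chosen primal coordinate and one greedily chosen dual coordinate. Their method treats the two sides unequally. The primal coordinate is minimized exactly, while the dual step shrinks with both the condition number and the primal sparsity level. They attribute this asymmetry to the needs of their analysis. We are interested in how much of it can be removed.

Section 2 gives the setting and earlier work, and Section 3 describes the method. Section 4 proves convergence on a larger range of steps. Section 5 shows that this range is exact, and constructs divergent instances for damped steps.

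## 2. Formulation and related work

**Notations:** The matrix $A$ has rows $a_i$, and $\|\cdot\|$ is the Euclidean norm. We write $R=\max_i\|a_i\|$ and $\kappa=R^2/(\mu\gamma)$. Constants $C,C_1,\dots$ and those hidden in $O(\cdot)$ are absolute.

**Assumptions:**

- $g(x)=\sum_jg_j(x_j)$ is closed, $\mu$-strongly convex and finite at $0$.
- Each $\phi_i$ is convex, bounded below and $1/\gamma$-smooth.

### 2.1. Primal, dual and primal-dual formulations

The saddle function of (1) is $g(x)+\frac1ny^\top Ax-\frac1n\sum_i\phi_i^*(y_i)$. Multiplying $x$ by $\sqrt\mu$ and $y$ by $\sqrt{\gamma/n}$, and reusing the letters, we obtain

$$\mathcal L(x,y)=g(x)+y^\top Bx-\sum_ih_i(y_i),\qquad B=A/\sqrt{n\mu\gamma}.\tag{2}$$

Now $g$ and the $h_i$ are $1$-strongly convex. We let $\rho^2$ be an upper bound on $\kappa/n$, so every row of $B$ has norm at most $\rho$. We have $P(x)=\max_y\mathcal L(x,y)$. We write $D(y)=\min_x\mathcal L(x,y)$, with minimizer $\bar x(y)$, and $P^*$ for the optimal value.

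### 2.2. Related work

In minimization, greedy selection makes at least as much progress per step as random selection (Nutini et al., 2015). For linear systems, greedy relaxation has guarantees under symmetry or generalized diagonal dominance (Frommer & Szyld, 2022). Neither setting covers (2).

For DGPD, Lei et al. (2017) require

$$\eta\le\frac{2n^2\mu}{s(5R^2+n\mu\gamma)},\tag{3}$$

where $s$ bounds $\|x-\bar x(y)\|_0$ along the trajectory. The block method of Lei et al. (2019) also restricts its dual step. Neither paper shows that the restriction is needed. Sharp step-size conditions are known for the Chambolle–Pock method (He et al., 2021; Banert et al., 2023), where scalar counterexamples suffice.

The closest constructions to ours concern fictitious play. Daskalakis & Pan (2014) obtain slow convergence with adversarial tie-breaking, and Wang (2025) obtains it without such tie-breaking. Abernethy et al. (2026) obtain arbitrarily slow polynomial rates by recursively restoring scores and replaying a parent trajectory. Our recursion uses the same restore-and-replay principle. Coupled copies and an auxiliary starting action also appear in Wang's example. Here we must additionally overcome the contraction caused by strong convexity, keep the matrix entries small at every depth, and produce actual divergence.

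We therefore ask: *How large can the dual step be, and can a smaller primal step remove the asymmetry?*

### 2.3. Our Contribution

Let $\alpha$ be the primal relaxation factor, with $\alpha=1$ in DGPD. The dual relaxation factor is $\theta=\eta\gamma/(n+\eta\gamma)$.

*Table 1. Conditions for Algorithm 1, with $k=\lceil\log_2(2/\alpha)\rceil$.*

| | Converges on every instance | Fails on some instance |
|---|---|---|
| $\alpha=1$, Lei et al. | condition (3) | – |
| $\alpha=1$, this paper | $\theta<2/(1+s\rho^2)$ | $\theta\ge2/(1+s\rho^2)$ |
| $\theta\le\alpha\le1$, this paper | $\theta\le\alpha/(16s\rho^2)$ | $\theta\ge C\alpha k^6/(s\rho^2)$ and $s\ge Ck$ |

**Theorem 2.1. Main result (informal).** *For Algorithm 1 with $\alpha=1$, condition (3) can be relaxed to*

$$\eta\,(sR^2-n\mu\gamma)<2n^2\mu,\tag{4}$$

*and no further. For $\theta\le\alpha$ and $s\gtrsim\log(2/\alpha)$, a ratio $\alpha/\theta$ of order $s\kappa/n$ is sufficient for convergence, and it is necessary up to a factor $\log^6(2/\alpha)$.*

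Thus (3) is within a factor $12$ of optimal when $\kappa\ge n$ and $s\ge2$, whereas every dual step works when $\kappa\le n/s$. Our lower bounds concern this method with constant steps. We do not claim that the exponent $6$ is sharp.

## 3. The Doubly Greedy Primal-Dual method with two step sizes

Fix $\alpha\in(0,1]$ and $\theta\in(0,1)$. In the coordinates of (2), the dual step is $\tau=\eta\gamma/n=\theta/(1-\theta)$.

**Algorithm 1.** Start at $x=0$, $y=0$ and repeat the following.

1. **Primal update.** Choose $j$ for which replacing $x_j$ by $\bar x_j(y)$ decreases $\mathcal L$ the most. Set $x_j\leftarrow x_j+\alpha(\bar x_j(y)-x_j)$.
2. **Dual update.** Choose $i$ and $\Delta$ to maximize $\mathcal L(x,y+\Delta e_i)-\mathcal L(x,y)-\Delta^2/(2\tau)$. Set $y_i\leftarrow y_i+\Delta$.

Lei et al. select the dual coordinate by the largest partial derivative. We use the largest gain, which is also defined for nonsmooth $h_i$, and we evaluate it at the updated $x$, as in their equation (12). The two rules agree for squared losses. They also agree on all our counterexamples if derivatives are projected at the boundary of the domain.

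We assume that $\|x-\bar x(y)\|_0\le s$ at the start of every iteration. This is automatic when $d\le s$. We let $r\le n$ bound the number of coordinates of $y$ that are suboptimal for the current $x$ before each dual update. Put

$$\mathrm{Gap}_t=P(x^{(t+1)})-D(y^{(t)}).$$

The pair $(\alpha,\theta)$ is *safe* for $(s,\rho)$ if $\mathrm{Gap}_t\to0$ on every instance satisfying these assumptions.

## 4. Convergence Analysis

Condition (4) is equivalent to $\theta(1+s\kappa/n)<2$.

**Theorem 4.1.** *Let $\alpha=1$ and $\theta(1+s\rho^2)<2$. Choose $\nu\in(0,1]$ with $\theta(1+(1+\nu)^2s\rho^2)\le2-\nu$, and put $\Gamma=\max\{r/(\nu\theta),\,4s/\nu^2\}$. Then*

$$\mathrm{Gap}_t\le\Gamma(1-1/\Gamma)^t\,\Psi_0,$$

*where $\Psi_0$ is finite, and equals $P^*-D(0)$ if $g$ is minimized at $0$. In particular, $\theta=1/(2+2s\rho^2)$ and $\nu=1/2$ give $\Gamma=O(s+r+rs\rho^2)$.*

Some dependence on $r$ is unavoidable, although Theorem 4.2 of Lei et al. states a rate without it. For $A=0$ and squared losses with equal nonzero labels, $t$ iterations leave at least a fraction $1-t/n$ of the dual gap.

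*Proof.* Define $v_j\ge0$ by letting $v_j^2/2$ be the decrease of $\mathcal L$ from minimizing over $x_j$. Then $\|v\|^2/2=\mathcal L-D$, and $v$ has at most $s$ nonzero entries. A superscript $+$ denotes values after the primal update, and a prime denotes values after the dual update.

**Dual progress.** Let $H$ be the maximum in the dual update. Its objective is $1/\theta$-strongly concave in $\Delta$. Moreover, moving a fraction $\theta$ of the way to a coordinate's maximizer earns at least a fraction $\theta$ of its full gain, because strong concavity pays for the proximal penalty. Hence

$$H\ge\frac{\Delta^2}{2\theta},\qquad H\ge\frac\theta r\big(P(x^+)-\mathcal L(x^+,y)\big)\ge\frac\theta r\big(P^*-\mathcal L(x,y)\big).\tag{5}$$

The update raises $\mathcal L$ by $H+\Delta^2/(2\tau)$.

As a function of $w=(B^\top y)_j$, the quantity $v_j^2/2$ is $f(w)=g_j(x_j)+wx_j+g_j^*(-w)$. It is nonnegative and $1$-smooth, so $|f'|\le\sqrt{2f}$ and $\sqrt{2f}$ is $1$-Lipschitz. Therefore

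$$\|v'-v^+\|\le\rho|\Delta|.\tag{6}$$

**Primal progress.** The primal update sets the largest entry of $v$ to zero, as in the cup-emptying game of Dietz & Sleator (1987). We need a sharp quadratic estimate for this process.

Let $v_{(1)}\le\dots\le v_{(s)}$ be the $s$ largest entries, padded with zeros if necessary, and put $v_{(0)}=0$. Define

$$\Phi(v)=\sum_{l=1}^s\frac{v_{(l)}^2}{l+\nu s}.$$

We have $v^+_{(l)}=v_{(l-1)}$. Sorting is nonexpansive, so by (6) the numbers $w_l=v'_{(l)}-v_{(l-1)}$ satisfy $\sum_lw_l^2\le\rho^2\Delta^2$. By Cauchy–Schwarz,

$$\frac{(v_{(l-1)}+w_l)^2}{l+\nu s}\le\frac{v_{(l-1)}^2}{l-1+\nu s}+w_l^2.$$

Summing gives

$$\Phi(v')\le\Phi(v)-\frac{v_{(s)}^2}{(1+\nu)s}+\rho^2\Delta^2.\tag{7}$$

**Primal-dual progress.** Put $\Lambda=(1+\nu)^2s$ and $\Psi=P^*-\mathcal L+\Lambda\Phi/2$, with initial value $\Psi_0$. Since $\Lambda\Phi\ge\|v\|^2$, we have $\Psi\ge P^*-D\ge0$.

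The choice of $\nu$ gives $\Lambda\rho^2-1/\tau\le(1-\nu)/\theta$. By (5) and (7),

$$\Psi'-\Psi\le-\frac\nu2v_{(s)}^2-H+\Big(\Lambda\rho^2-\frac1\tau\Big)\frac{\Delta^2}2\le-\nu\Big(H+\frac{v_{(s)}^2}2\Big).$$

Since $\Phi\le v_{(s)}^2/\nu$, inequality (5) shows that both $\Psi$ and $P(x^+)-D(y)$ are at most

$$\frac r\theta H+\frac{4s}\nu\cdot\frac{v_{(s)}^2}2\le\Gamma(\Psi-\Psi').$$

Thus $\Psi'\le(1-1/\Gamma)\Psi$, and the gap is at most $\Gamma\Psi$. ∎

For damped steps, a coarser argument in the style of Lei et al. is enough.

**Proposition 4.2.** *Every pair with $\theta\le\alpha/(16s\rho^2)$ is safe.*

*Proof.* Inequalities (5) and (6) still hold. By convexity, $S=\|v\|^2-\|v^+\|^2\ge\alpha\|v\|^2/s$. With $\xi=\alpha/(2s)$, Young's inequality gives

$$\|v'\|^2\le\frac{\|v\|^2-S}{1-\xi}+\frac{\rho^2\Delta^2}\xi\le\|v\|^2-\frac S2+\frac H4.$$

The primal update lowers $\mathcal L$ by $S/2$. Hence the nonnegative quantity $P^*-\mathcal L+2\|v\|^2$ decreases by at least $(S+H)/2$. It follows that $S,H\to0$, and the gap is at most $rH/\theta+sS/(2\alpha)$. ∎

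## 5. Divergence Analysis

The instances below have regularizer $\frac\mu2\|x\|^2$ and squared losses, except for one sample with a Huber loss. They have $d\le s$ and $n\le s+1$, and $B$ can be padded with zero rows and columns. No ties occur after the first primal update, which does nothing.

**Theorem 5.1.** *If $\alpha\theta s\rho^2\ge(2-\alpha)(2-\theta)$, then $(\alpha,\theta)$ is not safe. If the inequality is strict, the iterates are unbounded on some instance.*

For $\alpha=1$ the condition is $\theta(1+s\rho^2)\ge2$, the exact complement of Theorem 4.1. For small $\alpha$, much more is true.

**Theorem 5.2.** *There is a constant $C$ with the following property. Let $\bar\alpha=\max\{\alpha,\theta\}$, $\underline\alpha=\min\{\alpha,\theta\}$ and $k=\lceil\log_2(2/\bar\alpha)\rceil$. If*

$$s\ge Ck\qquad\text{and}\qquad s\rho^2\ge Ck^6\,\bar\alpha/\underline\alpha,$$

*then the iterates and the gap are unbounded on some instance.*

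To state the consequence for complexity, let $t_\epsilon$ be the time after which the gap stays below $\epsilon$. Let $\mathcal T(\alpha,\theta)$ be the supremum of $\limsup_{\epsilon\to0}t_\epsilon/\log(1/\epsilon)$ over instances with $d\le s$, $n\le s+1$ and $\kappa/n\le\rho^2$.

**Corollary 5.3.** *Let $s$ be sufficiently large and $\rho\ge1$.*

1. *If $\rho^2\le2^{s/(2C)}$, then $\inf_{\alpha,\theta}\mathcal T(\alpha,\theta)=\Theta(s^2\rho^2)$, and $\alpha=1$ attains this order.*
2. *For equal factors, $\inf_\alpha\mathcal T(\alpha,\alpha)\ge\exp\big(\Omega(\min\{s,(s\rho^2)^{1/6}\})\big)$.*

### 5.1. Residual dynamics

Take $g(x)=\|x\|^2/2$ and $h_i(y_i)=y_i^2/2-\beta_iy_i$. Define the state $z=(p,q)$ and two parameters by

$$p=-\sqrt{\alpha(2-\alpha)}\,\nabla_x\mathcal L,\quad q=\sqrt{\theta(2-\theta)}\,\nabla_y\mathcal L,\quad G=\sqrt{\alpha\theta}\,B,\quad c=\sqrt{\frac{2-\theta}{2-\alpha}}.$$

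The two updates become

$$\begin{aligned}
\text{primal at }j:&\quad u=p_j,\quad p_j\leftarrow(1-\alpha)u,\quad q\leftarrow q+c\,u\,Ge_j,\\
\text{dual at }i:&\quad u=q_i,\quad q_i\leftarrow(1-\theta)u,\quad p\leftarrow p-c^{-1}u\,G^\top e_i.
\end{aligned}\tag{8}$$

We call $u$ the *value* of the update. The primal update lowers $\mathcal L$ by $u^2/2$, and the dual update raises it by $u^2/2$. Each greedy rule selects an entry of largest absolute value.

An *orbit with multiplier* $\lambda\ge1$ is a greedy trajectory of (8), without ties and with nonzero values, such that $z^{(T)}=\lambda z^{(0)}$ for some $T\ge1$.

**Lemma 5.4.** *Suppose that an orbit exists and the rows of $B$ have norm at most $\rho$. After adding one Huber sample, we obtain an instance with the same row bound on which Algorithm 1, started at zero, has $\mathrm{Gap}_t\not\to0$. If $\lambda>1$, the iterates and the gap are unbounded.*

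*Proof.* Let $(\hat p,\hat q)$ be the initial value of $(-\nabla_x\mathcal L,\nabla_y\mathcal L)$ on the orbit, and let $\xi>0$ be small. Set $\beta=\xi\hat q$. Add the row $B_0=-\xi\hat p$, with $h_0(y_0)=y_0^2/2-y_0/\theta$ on $[-1,1]$ and $+\infty$ elsewhere. This is the conjugate of a Huber loss.

The first primal update does nothing. The first dual update sets $y_0=1$, since all other gains are $O(\xi^2)$. The original coordinates are now in state $\xi z^{(0)}$.

While the method follows the orbit, the selected dual residual is $\Omega(\xi\lambda^{t/T})$ and $\|x\|=O(\xi\lambda^{t/T})$, with constants depending on the orbit. The second bound holds because the residual is an invertible affine function of the point. At $y_0=1$ the projected derivative has magnitude at most $|B_0^\top x|=O(\xi^2\lambda^{t/T})$. For small $\xi$, the extra sample is therefore never selected again.

Finally, the gap is at least half the square of the selected dual residual. ∎

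### 5.2. Proof of Theorem 5.1

Index coordinates by $0,\dots,s-1$. Let $G_{ij}=\psi$ for $j\le i$ and $G_{ij}=-\psi$ otherwise. The signed shift $\Pi w=(w_1,\dots,w_{s-1},-w_0)$ satisfies $\Pi G\Pi^\top=G$, so applying it to both $p$ and $q$ is a symmetry of the greedy dynamics.

For $\lambda\ge1$, put $\sigma=\sum_{l=0}^{s-1}\lambda^l$ and define $\psi,u>0$ by

$$\lambda^s+1-\alpha=c^{-1}\psi u\sigma,\qquad u(\lambda^s+1-\theta)=c\psi\lambda\sigma.\tag{9}$$

Start from

$$p_j=\lambda^j-c^{-1}\psi u\sum_{l=0}^{j-1}\lambda^l,\qquad q_i=u\lambda^i-c\psi\sum_{l=0}^{i}\lambda^l.$$

Update coordinate $0$ on both sides. The values are $1$ and $u$, and the new state satisfies $p'_j=\lambda p_{j-1}$ and $q'_j=\lambda q_{j-1}$ for $j\ge1$. Equations (9) give $p'_0=-\lambda p_{s-1}$ and $q'_0=-\lambda q_{s-1}$. Hence $\Pi z'=\lambda z$.

At $\lambda=1$ we have $u=1$ and $\psi^2=(2-\alpha)(2-\theta)/s^2$. The entries seen by the two selection rules are $1-j(2-\alpha)/s$ and $1-i(2-\theta)/s$. Coordinate $0$ is thus the unique greedy choice on each side, and it remains so for $\lambda$ near $1$. Since $\Pi^{2s}=I$, we have an orbit with multiplier $\lambda^{2s}$.

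At $\lambda=1$ the squared row norm of $B$ is $(2-\alpha)(2-\theta)/(\alpha\theta s)\le\rho^2$. A strict inequality permits some $\lambda>1$. Lemma 5.4 completes the proof. ∎

### 5.3. Runs

We now prepare the proof of Theorem 5.2. We will build a short trajectory on which the largest residual grows, replay it exponentially many times, and close it into an orbit.

Assume $\theta\le\alpha\le\alpha_0$ for a small absolute constant $\alpha_0$. Then $1\le c\le\sqrt2$. Fix an integer $m\ge2$, and define $\delta,\omega>0$ by

$$(1+\delta)^m=(1-\alpha)^{-100},\qquad\omega^m=\frac{1-\theta+c^2(1-\alpha)}{1+c^2}.$$

We have $\alpha\le\delta m=O(\alpha)$ and $1-\alpha\le(1+\delta)^{-1/100}\le\omega<1$. Choose $\chi$ with $\omega<\chi<\min\{1,\omega/(1-\theta)\}$.

Consider $T$ iterations of (8) at prescribed coordinates, such that both updates of iteration $t$ have the same value $u_t>0$. We call $u_t$ the *level*. Normalize $u_0=1$, and put $u_{-1}=1/\chi$ and $u_T=\chi u_{T-1}$.

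Time $t$ means the start of iteration $t$. The *ceiling* at time $t$ is $u_t$ for primal entries and $u_{t-1}$ for dual entries. Let $N=(N^x,N^y)$ record the sum of the values at each coordinate, and write

$$[z,N]=c\,p^\top N^x-c^{-1}q^\top N^y.$$

**Definition 5.5.** Such a trajectory is a *run* if:

- (R1) $\omega\le u_{t+1}/u_t\le1+\delta$ for $-1\le t<T$.
- (R2) At each time $0\le t\le T$, all entries are strictly below their ceilings, except the prescribed primal entry when $t<T$.
- (R3) $m$ divides $T$, and each coordinate is updated between $1$ and $T/m$ times.
- (R4) $[z^{(0)},N]=0$.

A run is *short* if $T\max\{\delta,\max_{ij}|G_{ij}|\}\le1/100$.

We record three facts.

**Short runs are greedy.** Their levels lie in $[e^{-0.02},e^{0.02}]$. Each entry differs from the level at its nearest update by at most $2\alpha+3/100$. All entries therefore lie in $[1/2,2]$. By (R2) at time $t$ for the primal side and at time $t+1$ for the dual side, the prescribed coordinates are the unique greedy choices.

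**Approach and departure.** By (R1), either ceiling changes by at most $\delta u_t$ in iteration $t$. Say that an entry moves *at rate* $S$ if it changes by $Su_t$. An entry that rises at rates above $\delta$, and ends at or below its ceiling, was strictly below the ceiling earlier. Likewise, an entry that starts at or below its ceiling and falls at rates above $\delta$ is strictly below it later.

**Two identities.** Each iteration leaves $\mathcal L$ unchanged. For a quadratic function, the change in value is the displacement times the average of the endpoint gradients. This gives

$$[z^{(0)}+z^{(T)},N]=0,\tag{10}$$

without using (R1)–(R4). Summing (8) gives

$$p^{(T)}-p^{(0)}=-\alpha N^x-c^{-1}G^\top N^y,\qquad q^{(T)}-q^{(0)}=-\theta N^y+cGN^x.\tag{11}$$

For a run, (R4) and (10) imply $[z^{(T)},N]=0$. If the run is short, (R3) gives $\|N^x\|^2,\|N^y\|^2\le4T^2/m$. Consequently,

$$c\,(p^{(0)}-p^{(T)})^\top N^x=\tfrac12\big(c\alpha\|N^x\|^2+c^{-1}\theta\|N^y\|^2\big)=O(\delta T^2).\tag{12}$$

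**Lemma 5.6.** *The following runs exist on $m$ primal and $m$ dual coordinates, with matrix entries $O(\delta)$:*

- *a **ramp**, of length $m$, with $u_t=(1+\delta)^t$;*
- *a **plateau**, of any positive length divisible by $m$, with $u_t=\omega^t$.*

*Proof.* Both runs update coordinate $t\bmod m$ on each side in iteration $t$.

*Ramp.* Put $G_{ij}=2\delta$ for $j\le i$ and $G_{ij}=-\psi$ otherwise, where $u=(u_0,\dots,u_{m-1})$ and

$$\psi=2\delta+\Big(2\delta+\frac{c\alpha-\theta/c}2\Big)\frac{\|u\|^2}{\sum_{i<j}u_iu_j}.$$

The last quotient is $O(1/m)$, so $2\delta\le\psi=O(\delta)$. Each coordinate is updated once, so we can choose its initial entry to make its value the required level.

Until its update, each entry rises at rate at least $2\delta/c>\delta$. At its update it is multiplied by $1-\alpha<\chi$ or by $1-\theta$, and afterwards it falls. This proves (R2). The choice of $\psi$ gives $2u^\top Gu=-(c\alpha-\theta/c)\|u\|^2$. By (11), $[z^{(T)}-z^{(0)},N]=0$, and (10) yields (R4).

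*Plateau.* Let $G$ have zero diagonal and all other entries $-\psi$, where $\psi\sigma=(\alpha-\theta)/(c+c^{-1})$ and $\sigma=\sum_{l=1}^{m-1}\omega^l$. Then $0\le\psi=O(\delta)$ and

$$\omega^m=1-\alpha+c^{-1}\psi\sigma=1-\theta-c\psi\sigma.$$

Start from

$$p_j=\omega^j-c^{-1}\psi\sum_{l=0}^{j-1}\omega^l,\qquad q_j=\omega^j+c\psi\sum_{l=0}^{j-1}\omega^l.$$

One iteration shifts this state cyclically and multiplies it by $\omega$.

We have $p_j<1$ for $j\ge1$. The entry $q_j$ is affine in $\omega^j$, so it lies between $q_0=1$ and $q_{m-1}=(1-\theta)/\omega$. Thus $q_j<1/\chi<1/\omega$. Together with $\omega<\chi$, this proves (R2). Finally, $z^{(T)}=\omega^Tz^{(0)}$, so (10) gives (R4).

Conditions (R1) and (R3) are immediate for both runs. ∎

### 5.4. Replaying a run

For a run, define

$$E=\|z^{(T)}-z^{(0)}\|_\infty,\qquad F=\sum_e|z_e^{(T)}-z_e^{(0)}|\,N_e,$$

where $e$ ranges over the coordinates of both sides.

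**Lemma 5.7.** *Let $I$ be a short run of length $T$. Let $b\ge2$ be an integer, and let $\ell\le T$ be a positive multiple of $m$. Put*

$$T'=bT+3(b-1)\ell,\qquad Z=(b\delta T^2+F)/\ell,$$

*and assume $\delta T'\le1/100$. Then there is a run of length $T'$ consisting of $b$ scaled executions of $I$ on the same coordinates and $3(b-1)$ plateaus on new coordinates. Its new matrix entries are $O((E+Z)/\ell)$, and*

$$E'\le E+O(Z),\qquad F'\le C_1(bF+b^2\delta T^2).$$

*The constants do not depend on $b$.*

*Proof.* Use the schedule

$$I,\ U_1,W_1,V_1,\ I,\ \dots,\ U_{b-1},W_{b-1},V_{b-1},\ I,$$

where each $U_a,W_a,V_a$ is a plateau of length $\ell$ on its own coordinates. Scale each segment so that its first level is $\chi$ times the preceding level. The ceilings then agree at the junctions, (R1) and (R3) hold, and all levels lie in $[1/2,2]$.

Let $\lambda_a$ be the scale of the $a$-th execution of $I$. Let $|X|\in[\ell/2,2\ell]$ be the sum of the levels in plateau $X$.

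**The matrix.** Let $\mathbf 1_c$ have primal entries $1/c$ and dual entries $c$. Note that $[\mathbf 1_c,N]=0$ for every run.

A *link* $X\to Y$ of strength $S$ puts $S$ in all entries with row in $Y$ and column in $X$, and $-S$ in all entries with row in $X$ and column in $Y$. An iteration of level $u$ in $X$ then raises $Y$ by $Su\mathbf 1_c$. An iteration of level $u$ in $Y$ lowers $X$ by the same amount.

For each $a$, add links $I\to U_a$ and $V_a\to I$ of strength $20\delta$. Add links $U_a\to W_a$ and $W_a\to V_a$ of strength $K$, chosen below.

The plateau $W_a$ will restore $I$. With $z^{(0)},z^{(T)},N$ referring to $I$, put

$$w=\lambda_{a+1}z^{(0)}-\lambda_az^{(T)}+20\delta(|U_a|-|V_a|)\mathbf 1_c.$$

In row $i$ of $I$ and every column of $W_a$, put $w_i^y/(c|W_a|)$. In column $j$ of $I$ and every row of $W_a$, put $-cw_j^x/|W_a|$. All other entries between different groups are zero.

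An iteration of level $u$ in $W_a$ now adds $uw/|W_a|$ to $I$. The three plateaus therefore take $I$ from $\lambda_az^{(T)}$ to $\lambda_{a+1}z^{(0)}$ exactly. Choose the initial entries of each plateau so that it has its required starting state when its turn comes.

**The effect of $I$ on $W_a$.** We have $[w,N]=0$ and, entrywise,

$$w=\lambda_a(z^{(0)}-z^{(T)})+O(\delta T).$$

By (12), the number $\zeta=c(w^x)^\top N^x=c^{-1}(w^y)^\top N^y$ is $O(\delta T^2)$. A complete execution of $I$ at scale $\lambda$ changes $W_a$ by $-\lambda\zeta\mathbf 1_c/|W_a|$. A partial execution changes each entry by at most

$$O\Big(\sum_e|w_e|N_e/\ell\Big)=O\big((F+\delta T^2)/\ell\big).$$

Any time interval contains at most $b$ complete executions and two partial ones. Over any interval, $I$ therefore changes the entries of $W_a$ by $O(Z)$. Its effect on $U_a$ and $V_a$, and the change in either ceiling, are $O(b\delta T)=O(Z)$.

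Choose $C_2\ge1$ so that, over any interval, the effect of $I$ on a plateau entry and the change in its ceiling have total magnitude at most $C_2Z$. Set $K=8C_2Z/\ell$.

**Verification of (R2).** The active group satisfies (R2) because it follows a scaled run. There are three cases for an inactive group.

1. *$W_a$ or $V_a$ before its turn, and $U_a$ or $W_a$ after its turn.* In the adjacent plateau, the group approaches or departs at rate at least $K/c>\delta$. That whole plateau moves it by at least $K\ell/(2c)>C_2Z$. This keeps it below the ceiling at all more distant times as well.

2. *$U_a$ before its turn, and $V_a$ after its turn.* Consider the interval between the given time and that turn. It contains at most three plateau iterations per iteration of $I$. Its total level is thus at most $13$ times the total level of its iterations of $I$. Those iterations move the group in the required direction at rate at least $20\delta/c>14\delta$, which outweighs the change in the ceiling.

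3. *$I$ between executions.* It departs during $U_a$ and approaches during $V_a$. During $W_a$ it moves along a line segment. The first endpoint lies at least $14\delta|U_a|$ below the ceiling at the start of $U_a$. That ceiling changes by at most $5\delta|U_a|$ through the end of $W_a$. The first endpoint is therefore below every ceiling during $W_a$. The same argument with $V_a$ applies to the second endpoint, and convexity covers the segment.

**Verification of (R4).** On $I$, the initial state is $z^{(0)}$ and the new vector of sums is a multiple of $N$. On a plateau, the initial state is a multiple of its standard starting state plus a multiple of $\mathbf 1_c$, since every earlier complete segment changes it by such a multiple. Each group contributes zero to (R4).

**Size bounds.** Since $\delta\le Z/\ell$ and $\|w\|_\infty=O(E+\delta T)$, the new entries are $O((E+Z)/\ell)$.

The displacement on $I$ is $z^{(T)}-z^{(0)}+O(b\delta T)$, and its vector of sums is at most $2bN$. Each plateau has displacement $O(Z)$, and its sums total at most $4\ell$. Hence $E'\le E+O(Z)$ and

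$$F'\le2bF+O(b^2\delta T^2)+O(bZ\ell)=O(bF+b^2\delta T^2).\qquad∎$$

### 5.5. Proof of Theorem 5.2

**Reductions.** Exchanging the two sides of (8) replaces $(\alpha,\theta,c,G)$ by $(\theta,\alpha,1/c,-G^\top)$ and shifts an orbit by half an iteration. Our matrices will be square, and we bound them entrywise. We may therefore assume $\theta\le\alpha$.

If $\alpha>\alpha_0$, the hypothesis gives $\alpha\theta s\rho^2\ge C\alpha_0^2>4$ for large $C$, and the orbit of Section 5.2 applies. So assume $\alpha\le\alpha_0$.

**Recursion.** Fix $b=\max\{4,\lceil2C_1\rceil\}$ and $m=\lfloor s/(6bk)\rfloor$. For large $C$ we have $m\ge2$ and $\delta=O(\alpha k/s)$.

Start with a ramp, for which $E=O(\delta T)$ and $F=O(\delta T^2)$. Apply Lemma 5.7 repeatedly with $\ell=m\lceil T/(3km)\rceil$. At each application $bT\le T'\le4bT$, and

$$\frac{F'}{\delta T'^2}\le\frac12\cdot\frac F{\delta T^2}+C_1.$$

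Thus $F=O(\delta T^2)$ at every depth, and so $Z=O(\delta kT)$. Summing a geometric series gives $E=O(\delta kT)$. All matrix entries are therefore bounded by $M=C_3\delta k^2$, where $C_3\ge1$ does not depend on the depth.

For small $\alpha_0$, the ramp has $Mm=O(\alpha k^2)\le1/100$. Continue as long as the next length satisfies $MT'\le1/100$. This keeps every run short and justifies every application of the lemma. The final run has

$$\frac1{400b}<MT\le\frac1{100}.\tag{13}$$

Its depth $j$ is less than $k$, because $MT\ge\delta m2^j\ge\alpha2^j$. It uses at most $3bkm\le s/2$ coordinates on each side.

**The level grows.** At depth $i$ we have $T'/(bT)\le1+1/k+3b^{-i}$. Hence the final length satisfies

$$T\le b^jm\,(1+1/k)^k\prod_{i\ge0}(1+3b^{-i})\le4e^2b^jm<30\,b^jm.$$

The run contains $b^j$ executions of the ramp. At least $b^j(m-1)\ge T/60$ of the ratios $u_{t+1}/u_t$ therefore equal $1+\delta$. All others are at least $(1+\delta)^{-1/100}$. Consequently $\lambda=u_T>1$.

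**Closing the orbit.** Put $w=z^{(T)}+\lambda^2z^{(0)}$, whose entries lie in $[1,5]$. Since $[w,N]=0$, we may define

$$\zeta=c(w^x)^\top N^x=c^{-1}(w^y)^\top N^y,\qquad X=\frac{w^y(w^x)^\top}{\lambda\zeta},\qquad\widehat G=\begin{pmatrix}G&-X\\X&G\end{pmatrix}.$$

Start the two copies in the state $(z^{(0)},-z^{(T)}/\lambda)$ and execute the run on the first copy. By (8), the second copy gains exactly $w/\lambda$. The final state is $(z^{(T)},\lambda z^{(0)})$.

Since $T/2\le\zeta\le10\sqrt2\,T$, every entry of the second copy rises at rate at least $1/(40T)>\delta$. It ends at $\lambda z^{(0)}$, which is at or below the primal ceiling and strictly below the dual ceiling. Its negative starts at $z^{(T)}/\lambda$, strictly below both ceilings. By approach and departure, the second copy never competes with the first in absolute value. The trajectory is thus greedy and has no ties.

The signed permutation $J(z_1,z_2)=(-z_2,z_1)$ is a symmetry of the dynamics for $\widehat G$. The final state is $\lambda J$ applied to the initial state. Since $J^4=I$, we have an orbit with multiplier $\lambda^4>1$.

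By (13), the entries of $X$ are $O(1/T)=O(M)$. All entries of $\widehat G$ are therefore $O(\alpha k^3/s)$. The rows and columns of $B=\widehat G/\sqrt{\alpha\theta}$ have squared norm $O(\alpha k^6/(\theta s))$, which is at most $\rho^2$ for large $C$. Lemma 5.4 completes the proof. ∎

### 5.6. Proof of Corollary 5.3

The upper bound in part 1 is Theorem 4.1 with $r\le s+1$.

For the lower bounds, first note that small factors are slow. With $B=0$ and $s$ squared losses with equal nonzero labels, the dual residual shrinks by a factor $1-\theta$ every $s$ iterations. With only the Huber sample of Lemma 5.4, and $\hat p$ the all-ones vector, the primal residual shrinks by a factor $1-\alpha$ every $s$ iterations. Therefore

$$\mathcal T(\alpha,\theta)=\Omega(s/\underline\alpha)\qquad\text{whenever }\underline\alpha\le1/2.\tag{14}$$

If $\mathcal T$ is finite, one hypothesis of Theorem 5.2 must fail. Since $\bar\alpha<4\cdot2^{-k}$, either

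$$\bar\alpha<4\cdot2^{-s/C}\qquad\text{or}\qquad\underline\alpha<\frac{C\bar\alpha k^6}{s\rho^2}=O\Big(\frac1{s\rho^2}\Big).$$

Under the assumption of part 1, both alternatives give $\underline\alpha=O(1/(s\rho^2))$, and (14) proves the claim.

For $\alpha=\theta$, failure of a hypothesis means $k>\min\{s/C,(s\rho^2/C)^{1/6}\}$. Combining $\alpha<4\cdot2^{-k}$ with (14) proves part 2. ∎

## References

Abernethy, J., Lazarsfeld, J., and Wibisono, A. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

Banert, S., Upadhyaya, M., and Giselsson, P. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

Daskalakis, C. and Pan, Q. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 2014.

Dietz, P. and Sleator, D. Two algorithms for maintaining order in a list. In *STOC*, 1987.

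Frommer, A. and Szyld, D. B. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

He, B., Ma, F., Xu, S., and Yuan, X. A generalized primal-dual algorithm with improved convergence condition for saddle point problems. arXiv:2112.00254, 2021.

Lei, Q., Yen, I. E. H., Wu, C., Dhillon, I. S., and Ravikumar, P. Doubly greedy primal-dual coordinate descent for sparse empirical risk minimization. In *ICML*, 2017.

Lei, Q., Zhuo, J., Caramanis, C., Dhillon, I. S., and Dimakis, A. G. Primal-dual block Frank-Wolfe. arXiv:1906.02436, 2019.

Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552, 2015.

Wang, Y. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
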